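\documentclass[10pt,conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Sh}{{\hat{S}}}
\newcommand{\Qh}{{\hat{Q}}}
\newcommand{\Eh}{{\hat{E}}}
\newcommand{\Kh}{{\hat{K}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ssq}{{\sigma_S^2}}
\newcommand{\szq}{{\sigma_Z^2}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\sdr}{\mathrm{SDR}}
\DeclareMathOperator\Int{int}

\begin{document}

\title{A Short Proof of the Optimal Scaling Exponent for Gaussian
Source-Channel Coding with Minimal Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleiner and Rimoldi showed that a single Gaussian source symbol can be sent
over a fixed number~$n$ of Gaussian channel uses with mean-squared error
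$O(\snr^{-n}(\log\snr)^{n-1})$, by means of a quantizer tuned to the
signal-to-noise ratio. We give a short proof of this result for the same
encoder, decoder and quantizer resolution. It rests on one inequality that
holds for every noise realization, and it involves no error probabilities.
The same method shows that a variant of a code of Taherzadeh and Khandani,
also tuned to the SNR, has error $O(\snr^{-n})$.
\end{abstract}

\section{Introduction}

This paper concerns the transmission of one source symbol
$S\sim\mathcal N(0,\ssq)$ in $n$ uses of a Gaussian channel, for a fixed
$n\ge1$. The encoder maps $S$ to inputs $X_1,\dots,X_n$ with
$\E[X_i^2]\le P$. The decoder observes
\begin{equation*}
  Y_i = X_i+\sigma_Z G_i, \qquad i=1,\dots,n,
\end{equation*}
where the $G_i$ are standard Gaussian and independent of each other and
of~$S$, and it forms an estimate~$\Sh$. We write $D=\E[(\Sh-S)^2]$,
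$\sdr=\ssq/D$ and $\snr=P/\szq$. Both terminals know the SNR. Logarithms are
natural.

The converse to the source-channel coding theorem~\cite{CoverT1991} states
that $\frac12\log(\ssq/D)\le\frac n2\log(1+\snr)$ for every scheme, that is,
\begin{equation}
  \label{eq:converse}
  \sdr\le(1+\snr)^n .
\end{equation}
The \emph{scaling exponent}, which is the limit of $\log\sdr/\log\snr$ as
$\snr\to\infty$, can therefore not exceed~$n$.

Kleiner and Rimoldi~\cite{KleinerR2009} proved that this exponent is attained
by sending $n-1$ successively finer quantization symbols, followed by the
uncoded residual. With a suitable resolution their scheme has
\begin{equation}
  \label{eq:goal}
  D\in O\bigl(\snr^{-n}(\log\snr)^{n-1}\bigr)
  \quad\text{as $\snr\to\infty$.}
\end{equation}

We derive~\eqref{eq:goal} from the familiar fact that a minimum distance
decoder at most doubles the noise. If $a$ belongs to a set $A\subset\R$ and
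$\hat a$ is a point of $A$ nearest to $a+z$, then
\begin{equation}
  \label{eq:double}
  |\hat a-a|\le|\hat a-(a+z)|+|z|\le2|z| .
\end{equation}
A nonzero decoding error thus lies between one quantizer step and twice the
noise. This tells us at once that the error is small and that the noise is
unusually large. Together the two statements bound the squared error by
$\snr^{-n}$ times a fixed integrable function of~$G_i$.

Mappings of this type go back to Shannon~\cite{Shannon1949}, and
Coward~\cite{Coward2001} studied nearly the same scheme for $n=2$. The related
shift-map code of Chen and Wornell~\cite{ChenW1998} was shown by Vaishampayan
and Costa~\cite{VaishampayanC2003} to reach every exponent below~$n$.
Taherzadeh and Khandani~\cite[Theorem~1]{TaherzadehK2008} sharpened this
to~\eqref{eq:goal} for a uniform source.

The closest earlier argument is that of~\cite{KleinerR2009}, which is restated
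in~\cite{KleinerR2010}. It checks the power constraint through a convergence
lemma for the quantizer variance, and it splits the error into orthogonal
parts. It then expands each digital part as a series over all decision
intervals, bounds the terms by Gaussian tail estimates, and sums the series.
None of these steps is needed below.

The exponent $n$ is also attained by the digit-interleaving codes
of~\cite[Theorem~6]{TaherzadehK2008} and of Maddah-Ali and
Mohajer~\cite{MaddahAliM2024}, whose encoders need not know the SNR. Those
analyses bound the probability of large noise and charge the whole range of
the source to that event, so an unbounded source calls for an additional step.
Taherzadeh and Khandani further propose an SNR-dependent family of codes with
a bounded gap to the Shannon limit~\cite[Theorem~8]{TaherzadehK2008}.

Our contribution is the analysis. Section~\ref{sec:scheme} contains the
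complete proof of~\eqref{eq:goal} for the scheme of~\cite{KleinerR2009}.
Section~\ref{sec:nolog}, which that proof does not use,
applies~\eqref{eq:double} to a variant of the bounded-gap codes
of~\cite{TaherzadehK2008} and obtains $D\in O(\snr^{-n})$.

\section{The Kleiner--Rimoldi Communication Scheme}
\label{sec:scheme}

We write $\|U\|=\E[U^2]^{1/2}$, and $\Int(x)=\lfloor x+1/2\rfloor$ for the
integer nearest to~$x$. Let $m=\max\{\sigma_S,1/2\}$ and fix any constant
$v>m^2$. (In~\cite{KleinerR2009}, $\ssq>1/4$ and $v=\ssq+\delta$.)

\subsection{Encoder}

Given a resolution $\beta>0$, start from $E_0=S$ and set
\begin{equation*}
  Q_i=\frac{\Int(\beta E_{i-1})}{\beta},\qquad
  E_i=\beta(E_{i-1}-Q_i)
\end{equation*}
for $1\le i<n$. With $\sigma_E=\|E_{n-1}\|$, the channel inputs are
\begin{equation*}
  X_i=\sqrt{P/v}\;Q_i\quad(i<n),\qquad
  X_n=\sqrt P\,E_{n-1}/\sigma_E .
\end{equation*}
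The relation $E_{i-1}=Q_i+E_i/\beta$ telescopes to
\begin{equation}
  \label{eq:expansion}
  S=\sum_{i=1}^{n-1}\beta^{1-i}Q_i+\beta^{1-n}E_{n-1}.
\end{equation}
Since $|E_i|\le1/2$ for $i\ge1$, we have $\|E_i\|\le m$ for all $i\ge0$, and
the same relation gives $\|Q_i\|\le m+1/(2\beta)$. The power constraint is
therefore met whenever
\begin{equation*}
  \beta\ge\beta_0=\max\Bigl\{1,\ \frac1{2(\sqrt v-m)}\Bigr\}.
\end{equation*}

\subsection{Decoder}

For $i<n$, the estimate $\Qh_i$ is a multiple of $1/\beta$ nearest to
\begin{equation}
  \label{eq:observation}
  \sqrt{v/P}\;Y_i=Q_i+\sqrt{v/\snr}\;G_i .
\end{equation}
The estimate $\Eh_{n-1}$ is the linear minimum mean-square error (LMMSE)
estimate of $E_{n-1}$ from~$Y_n$. Substituting these estimates
into~\eqref{eq:expansion} defines~$\Sh$.

\subsection{Error Analysis}

Assume $\snr>1$, and let
\begin{equation*}
  \beta_*=\sqrt{\frac{\snr}{8vn\log\snr}} .
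\end{equation*}
This is the resolution chosen in~\cite{KleinerR2009}, with the decay constant
$k=1/(8v)$ obtained there.

\begin{lemma}
  \label{lem:pointwise}
  If $\beta\le\beta_*$, then for $i<n$ and all values of the source and the
  noise,
  \begin{equation}
    \label{eq:pointwise}
    (\Qh_i-Q_i)^2\le\frac{4v}{\snr^n}\,G_i^2\,e^{(n-1)G_i^2/(2n)} .
  \end{equation}
\end{lemma}

\begin{IEEEproof}
  We may assume $\Qh_i\ne Q_i$. Both are multiples of $1/\beta$,
  so~\eqref{eq:double} and~\eqref{eq:observation} give
  \begin{equation}
    \label{eq:sandwich}
    \frac1{\beta^2}\le(\Qh_i-Q_i)^2\le\frac{4vG_i^2}{\snr}.
  \end{equation}
  Comparing the outer terms shows that $G_i^2\ge2n\log\snr$, so the ratio
  $e^{G_i^2/(2n)}/\snr$ is at least~$1$. Multiply the right-hand side
  of~\eqref{eq:sandwich} by the $(n-1)$th power of this ratio.
\end{IEEEproof}

The last step is the device behind the Chernoff bound. The function of $G_i$
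that it produces has mean
\begin{equation*}
  \frac1{\sqrt{2\pi}}\int_{-\infty}^{\infty}g^2e^{-g^2/(2n)}\,dg=n^{3/2}
  \le n^2,
\end{equation*}
so for $\beta\le\beta_*$,
\begin{equation}
  \label{eq:digital}
  \|\Qh_i-Q_i\|\le2n\sqrt{v/\snr^{n}} .
\end{equation}
The LMMSE estimate is by definition no worse than the linear estimate
$\sigma_EY_n/\sqrt P=E_{n-1}+\sigma_EG_n/\sqrt{\snr}$. As
$\sigma_E\le m<\sqrt v$,
\begin{equation}
  \label{eq:analog}
  \|\Eh_{n-1}-E_{n-1}\|\le\sqrt{v/\snr}.
\end{equation}

\subsection{The Optimal Scaling Exponent}

\begin{theorem}
  \label{thm:main}
  Let $n\ge1$, $\snr>1$ and $\beta_0\le\beta\le\beta_*$. Then the scheme above
  meets the power constraint, and
  \begin{equation}
    \label{eq:main}
    D\le\frac{v}{\snr^n}
    \left[2n^2+\Bigl(\frac{\snr}{\beta^2}\Bigr)^{(n-1)/2}\right]^2 .
  \end{equation}
  In particular, the choice $\beta=\beta_*$ is admissible for all sufficiently
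  large SNR. It achieves~\eqref{eq:goal} and
  \begin{equation*}
    \lim_{\snr\to\infty}\frac{\log\sdr}{\log\snr}=n .
  \end{equation*}
\end{theorem}

\begin{IEEEproof}
  The power constraint holds because $\beta\ge\beta_0$.
  By~\eqref{eq:expansion}, the triangle inequality and $\beta\ge1$,
  \begin{equation*}
    \sqrt D\le\sum_{i=1}^{n-1}\|\Qh_i-Q_i\|
    +\beta^{1-n}\|\Eh_{n-1}-E_{n-1}\| .
  \end{equation*}
  With~\eqref{eq:digital} and~\eqref{eq:analog} this gives~\eqref{eq:main}.
  As the SNR grows, $\beta_*\to\infty$ while $\beta_0$ is constant, and
  $\snr/\beta_*^2=8vn\log\snr$ turns~\eqref{eq:main} into~\eqref{eq:goal}.
  The limit follows from~\eqref{eq:goal} and~\eqref{eq:converse}.
\end{IEEEproof}

\begin{remark}
  Taking $\beta^2=\snr^{1-\epsilon}$ with a fixed $0<\epsilon<1$
  in~\eqref{eq:main} recovers the intermediate bound
  $D\in O(\snr^{-n+(n-1)\epsilon})$ of~\cite{KleinerR2009}. The logarithmic
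  factor in~\eqref{eq:goal} is not due to our estimates: for this encoder, no
  resolution and no decoder can improve its
  order~\cite[Theorem~7]{KleinerR2010}.
\end{remark}

\section{A Scheme Without the Logarithmic Factor}
\label{sec:nolog}

Following Taherzadeh and Khandani~\cite[Section~VI]{TaherzadehK2008}, we now
deal the digits of the source to the channel uses in turn, and protect each
digit by a margin that grows linearly with its position. We use balanced
ternary digits, which accommodate an unbounded source of either sign, and
different weights.\footnote{The weights printed in equation~(54) of the
preprint~\cite{TaherzadehK2008} are proportional to $2^j+j$. They cannot be
used here, since $3+6+11=20$ gives two digit strings the same channel input.
We have not compared the journal version.} A pointwise bound replaces their
sum over the position of the first wrong digit. Below, $|\cdot|_\infty$ is the
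maximum norm on~$\R^n$.

\subsection{Encoder}

Every integer has a unique finite expansion $K=\sum_{l\ge0}t_l3^l$ with
$t_l\in\{-1,0,1\}$. Cut the digits into blocks of length~$n$ and define
\begin{equation*}
  x(K)=\sum_{j\ge0}w_j\,(t_{nj},\dots,t_{nj+n-1})\in\Z^n,
\end{equation*}
where $w_j=(3^{j+1}-1)/2$. From $w_0=1$ and $w_{j+1}=3w_j+1$ we get by
induction
\begin{equation}
  \label{eq:margin}
  w_j-2\sum_{l<j}w_l=j+1 .
\end{equation}

\begin{lemma}
  \label{lem:ternary}
  For all integers $K$ and $K'$,
  \begin{align}
    |x(K)|_\infty&\le3\,|2K|^{1/n}, \label{eq:size}\\
    |K-K'|+1&\le3^{\,n|x(K)-x(K')|_\infty}. \label{eq:separation}
  \end{align}
\end{lemma}

\begin{IEEEproof}
  For~\eqref{eq:size}, assume $K\ne0$ and let $j$ index its highest nonzero
  block. The lower digits cancel less than half of the leading term, so
  $|2K|\ge3^{nj}$. By~\eqref{eq:margin},
  $|x(K)|_\infty\le\sum_{l\le j}w_l\le2w_j<3^{j+1}$.

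  For~\eqref{eq:separation}, assume $K\ne K'$ and let $j$ index the highest
  block in which they differ. Then $|K-K'|\le3^{n(j+1)}-1$. In a coordinate
  where the two blocks differ, $x(K)$ and $x(K')$ are at least $j+1$ apart
  by~\eqref{eq:margin}.
\end{IEEEproof}

Let $\Delta=4\sigma_S(9/\snr)^{n/2}$. The encoder computes
$K=\Int(S/\Delta)$ and sends $(X_1,\dots,X_n)=\sigma_Z\,x(K)$. Since
$|K|\le2|S|/\Delta$ by~\eqref{eq:double} with $a=0$, the bound~\eqref{eq:size}
and Jensen's inequality give
\begin{equation}
  \label{eq:power}
  \E[X_i^2]\le9\szq\,(16\ssq/\Delta^2)^{1/n}=P .
\end{equation}

\subsection{Decoder and Error Analysis}

The map $x$ is one-to-one by~\eqref{eq:separation}. Its image is $A^n$, where
$A\subset\Z$ consists of the finite sums $\sum_jw_ju_j$ with
$u_j\in\{-1,0,1\}$. The decoder rounds each $Y_i/\sigma_Z$ to a nearest point
of~$A$, obtains a codeword $x(\Kh)$, and outputs $\Sh=\Delta\Kh$.

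\begin{theorem}
  \label{thm:nolog}
  For every $n\ge1$ and $\snr>0$, this scheme meets the power constraint and
  has $D\le c_n\ssq\,\snr^{-n}$, where $c_n$ depends only on~$n$.
\end{theorem}

\begin{IEEEproof}
  The power constraint is~\eqref{eq:power}. Let $M=\max_i|G_i|$.
  By~\eqref{eq:double}, $|x(\Kh)-x(K)|_\infty\le2M$,
  so~\eqref{eq:separation} yields
  \begin{equation*}
    |\Sh-S|\le\Delta\bigl(|\Kh-K|+\tfrac12\bigr)\le\Delta\,9^{nM}.
  \end{equation*}
  Squaring and averaging gives the claim with $c_n=16\cdot9^n\,\E[81^{nM}]$.
  This is finite because $81^{nM}\le\sum_i81^{n|G_i|}$ and a Gaussian variable
  has all exponential moments.
\end{IEEEproof}

\begin{remark}
  By Theorem~\ref{thm:nolog}, the gap in dB to~\eqref{eq:converse} stays
  bounded for $\snr\ge1$. The constant $c_n$ is very large, however, and we
  claim no advantage over Section~\ref{sec:scheme} at moderate SNR.
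\end{remark}

\section{Conclusions}

The theorem of Kleiner and Rimoldi follows from the two-sided
bound~\eqref{eq:sandwich}, one Gaussian integral and the triangle inequality.
The saving comes from bounding the decoding error for each noise realization
and averaging only afterwards. For an interleaved code with graded margins,
the same approach brings the distortion within a factor of the Shannon limit
that, for $\snr\ge1$, depends only on~$n$.

\end{document}
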